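# Hamilton–Jacobi equations can suffer from the curse of parametric complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lanthaler and Stuart showed that ReLU neural operators need exponentially many parameters to approximate a general Lipschitz operator, and that Hamilton–Jacobi equations escape this "curse of parametric complexity" while their solutions are classical. We show that the escape is not a property of Hamilton–Jacobi equations as such. First, in dimension $d\ge3$, we construct a $C^\infty$ Hamiltonian whose solution operator has algebraic complexity for short times and exponential complexity at every time $t\ge1$. Second, for $d\ge2$, we find coercive Hamiltonians arbitrarily close to $|p|^2/2$ whose solution operators on the unit ball of $C^r$ have complexity $\exp(\Theta(\epsilon^{-d/r}))$, the largest possible for a nonexpansive operator. This happens at every positive time for a continuous Hamiltonian, and in the long-time limit for a smooth one. Third, for coercive Hamiltonians, finite times and $d\ge3$, we prove that Hölder continuity is the exact regularity that guarantees algebraic complexity.

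## 1. Introduction

This paper studies the size of the neural operators needed to approximate the solution operator $\mathcal S_t^\dagger:u_0\mapsto u(\cdot,t)$ of
$$
\partial_tu+H(q,\nabla_qu)=0,\qquad u(\cdot,0)=u_0, \tag{HJ}
$$
on a torus of fixed dimension. Subsection 1.1 states the question, reviews earlier work and describes the contributions. Subsection 1.2 outlines the paper.

### 1.1. Context and Literature Review

Lanthaler and Stuart [13] prove two contrasting theorems. Some Lipschitz, and even differentiable, functionals can be approximated to accuracy $\epsilon$ only by ReLU neural operators of size at least $\exp(c\epsilon^{-\gamma})$. The solution operator of (HJ), however, needs only algebraic size. The second theorem assumes that $H$ is smooth, that it obeys the growth condition
$$
-p\cdot\nabla_qH(q,p)\le L_H(1+|p|^2), \tag{1.1}
$$
and that characteristics have not yet crossed.

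These hypotheses look technical. The equation is local, it is specified by one function of $2d$ variables, and its viscosity solution operator is monotone and nonexpansive. We ask whether this structure suffices: *can the operator in the first theorem be the solution operator of a Hamilton–Jacobi equation?*

To our knowledge, the published exponential lower bounds concern abstractly defined operators. They include bounds on the number of bits [12] and of samples [10]. For PDEs, algebraic upper bounds have been obtained from holomorphy [15] and from the emulation of numerical methods [11, 5]. Schaeffer [14] proves algebraic upper and lower bounds for viscous Hamilton–Jacobi equations. The entropy estimates of [2] concern the range of $\mathcal S_t^\dagger$, rather than the complexity of the map itself.

The first contribution, Theorem 3.1, answers the question positively with a $C^\infty$ Hamiltonian, smooth data and a finite time. Condition (1.1) fails in this example, as it must.

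The second contribution, Theorem 3.2, shows that coercive Hamilton–Jacobi equations attain the largest complexity that any nonexpansive operator can have, up to the constant in the exponent. In the long-time limit this holds for a smooth Hamiltonian satisfying (1.1).

The third contribution, Theorem 3.3, identifies Hölder continuity as the threshold for algebraic complexity at finite times.

Non-convexity is essential in all three results: a convex Hamiltonian gives algebraic complexity, however rough it is.

Several ideas have precedents. The use of VC dimension follows Yarotsky [17], and the collection of infinitely many hard problems in one operator follows [13]. Ziliotto [18] uses thin structures in non-convex Hamiltonians to obstruct homogenization. Tran and Yu [16] construct Hamiltonians by separating sets in phase space, for a different purpose. Our upper bounds adapt classical arguments [1, 7, 9].

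### 1.2. Organization

Section 2 fixes the setting and records the upper bounds. Section 3 states the main theorems. Section 4 deduces them from the existence of building blocks that we call selectors, and Section 5 concludes. The selectors are constructed in the appendices, which also contain the remaining proofs.

## 2. The Hamilton–Jacobi Equation and Its Complexity

Throughout, $\Omega=\mathbb T^d=\mathbb R^d/2\pi\mathbb Z^d$, the integer $r\ge2$ is fixed, and
$$
K=\{u\in C^r(\Omega):\|u\|_{C^r}\le1\}.
$$
We write $B_s$ for the open ball of radius $s$ about $0$, viewed as a subset of $\Omega$ when appropriate. Super- and subdifferentials are denoted by $D^+$ and $D^-$.

### 2.1. Viscosity Solutions

A continuous Hamiltonian is **admissible** if it is either coercive ($H\to+\infty$ as $|p|\to\infty$, uniformly in $q$) or bounded and uniformly continuous. We use the following standard facts [4, 6].

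- **Existence.** For admissible $H$ and Lipschitz $u_0$, (HJ) has a unique continuous viscosity solution. If $H$ is coercive, this solution is Lipschitz on $\Omega\times[0,\infty)$, with a constant depending only on $H$ and the Lipschitz constant of $u_0$.
- **Comparison.** Let $O\subset\Omega$ be open. A continuous subsolution lies below a continuous supersolution on $O\times(t_1,t_2]$ if it does so on the parabolic boundary, provided that $H$ is uniformly continuous or both functions are Lipschitz.
- **Terminal times.** The viscosity inequalities also hold at extrema over $\Omega\times(0,T]$ that are attained at time $T$.
- **Stability.** If continuous functions $v_j$ converge uniformly to $v$ and $p\in D^+v(q)$, there are $q_j\to q$ and $p_j\in D^+v_j(q_j)$ with $p_j\to p$.

Comparison gives
$$
\|\mathcal S_t^\dagger u-\mathcal S_t^\dagger v\|_\infty\le\|u-v\|_\infty . \tag{2.1}
$$
If $H\ge0$ is coercive and $H(\cdot,0)=0$, then $\mathcal S_t^\dagger u_0$ is nonincreasing in $t$, bounded below and equi-Lipschitz. We denote its uniform limit by $\mathcal S_\infty^\dagger u_0$.

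### 2.2. Operators of Neural Network-Type

The size of a ReLU network is its number of non-zero weights and biases.

**Definition 2.1** (cf. [13, Def. 2.10]). An operator $\mathcal S$ from $K$ to the bounded functions on $\Omega$ is of *neural network-type* if $\mathcal S(u)(y)=\Phi_y(\mathcal Lu)$, where $\mathcal L:C^r(\Omega)\to\mathbb R^N$ is linear and each $\Phi_y$ is a ReLU network. Its complexity is $\sup_y\min_{\Phi_y}\operatorname{size}(\Phi_y)$. We write $\operatorname{cmplx}(\mathcal S^\dagger;\epsilon)$ for the least complexity of such an operator satisfying
$$
\sup_{u\in K}\|\mathcal S^\dagger u-\mathcal Su\|_\infty\le\epsilon .
$$

By [13, §2.4], lower bounds on this quantity apply, up to a factor $2$, to the parameter counts of DeepONet and NOMAD.

### 2.3. Upper Bounds

A **modulus** is a concave increasing bijection $\omega$ of $[0,\infty)$. We say that $H$ has modulus $\omega$ if $|H(X)-H(X')|\le C\omega(|X-X'|)$ on each bounded subset of $\Omega\times\mathbb R^d$, with $C$ depending on the subset.

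**Proposition 2.2 (Upper Bounds).** Let $H$ be admissible and $t>0$, where $t=\infty$ is allowed if $\mathcal S_\infty^\dagger$ is defined. The following hold for small $\epsilon$.

1. In all cases, $\operatorname{cmplx}(\mathcal S_t^\dagger;\epsilon)\le\exp(C\epsilon^{-d/r})$ with $C=C(d,r)$.
2. If $H$ is coercive and convex in $p$, then $\operatorname{cmplx}(\mathcal S_t^\dagger;\epsilon)\le C\epsilon^{-d}$ with $C=C(d)$.
3. Let $t<\infty$ and let $H$ have modulus $\omega$. Suppose that $H$ is coercive, or that $H\in C^1$ satisfies (1.1), or that $H\in C^1$ and $t$ is sufficiently small. Then
$$
\operatorname{cmplx}(\mathcal S_t^\dagger;\epsilon)\le C\,\big(\omega^{-1}(c\epsilon)\big)^{-(4d+3)},
$$
with $c,C>0$ independent of $\epsilon$.

The proof is in Appendix D. Part 1 uses only (2.1).

## 3. The Curse of Parametric Complexity

### 3.1. Main Theorems

**Theorem 3.1 (Smooth Hamiltonian, Finite Time).** Let $d\ge3$. There are a bounded, uniformly continuous $H\in C^\infty(\Omega\times\mathbb R^d)$ and constants $c,\bar\epsilon>0$ such that
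$$
\operatorname{cmplx}(\mathcal S_t^\dagger;\epsilon)\ge\exp\big(c\,\epsilon^{-(d-1)/r}\big)
\qquad\text{for all }1\le t<\infty,\ \epsilon\le\bar\epsilon .
$$

For small $t$, the same equation has complexity $O(\epsilon^{-(4d+3)})$ by Proposition 2.2.

**Theorem 3.2 (Maximal Complexity).** Let $d\ge2$ and $0<\eta\le1$. There are two continuous Hamiltonians $H\ge0$, both equal to $|p|^2/2$ for $|p|\ge\eta$ and at most $\eta$ for $|p|\le\eta$, with the following properties.

(a) The first is smooth on $\{p\neq0\}$. For every $t>0$ and all $\epsilon\le\bar\epsilon(t)$,
$$
\exp(c\,\epsilon^{-d/r})\le\operatorname{cmplx}(\mathcal S_t^\dagger;\epsilon)\le\exp(C\epsilon^{-d/r}). \tag{3.1}
$$

(b) The second belongs to $C^\infty(\Omega\times\mathbb R^d)$ and satisfies (1.1). For it, (3.1) holds with $t=\infty$ and all small $\epsilon$.

The constants $c,C>0$ depend only on $d$ and $r$.

**Theorem 3.3 (Dependence on the Modulus).** Let $d\ge3$ and $T>0$, and let $\omega$ be a modulus with $\omega(s)/s\to\infty$ as $s\to0$. There is a continuous $H\ge0$, equal to $|p|^2/2$ for $|p|\ge1$, such that
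$$
|H(q,p)-H(q',p')|\le C\big(\omega(|q-q'|)+|p-p'|\big)\qquad\text{for }|p|,|p'|\le1,
$$
and such that, for all $t\ge T$ and all small $\epsilon$,
$$
\log\operatorname{cmplx}(\mathcal S_t^\dagger;\epsilon)\ge c\min\Big\{\log\frac{\epsilon}{\omega^{-1}(\epsilon)},\ \epsilon^{-(d-2)/r}\Big\}.
$$

**Corollary 3.4 (Hölder Threshold).** Let $d\ge3$, let $0<t<\infty$ and let $\omega$ be a modulus. The complexity of $\mathcal S_t^\dagger$ is algebraic for every coercive Hamiltonian with modulus $\omega$ if and only if $\omega(s)=O(s^\gamma)$ as $s\to0$, for some $\gamma>0$.

*Proof.* Sufficiency is Proposition 2.2(3). If no such $\gamma$ exists, then $\omega(s)/s\to\infty$ by concavity, and $\epsilon/\omega^{-1}(\epsilon)$ is not bounded by any power of $\epsilon^{-1}$. Apply Theorem 3.3 with $T=t$. ∎

### 3.2. Discussion

For a smooth coercive Hamiltonian and a finite time, Proposition 2.2 gives algebraic complexity. The theorems show that none of the three hypotheses can simply be dropped. Theorem 3.1 gives up the gradient bound that coercivity provides, Theorem 3.2(a) gives up smoothness, and Theorem 3.2(b) gives up finite time.

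The Hamiltonian in Theorem 3.3 is locally Lipschitz in $p$, so information travels at finite speed. A logarithmic modulus shows that the curse occurs even then.

Each lower bound is proved at a single evaluation point. It therefore does not depend on how the output function is reconstructed.

## 4. Selectors and the Proofs of the Main Theorems

### 4.1. Selectors

For even $n$, let $\mathcal A_n$ be the set of $a\in\{0,1\}^n$ with exactly $n/2$ ones.

**Lemma 4.1 (Counting).** For every large even $n$ there is a set $A_n\subset\mathcal A_n$ with the following property. Suppose that $\bar u_a=\bar u+\sum_ia_i\beta_i$ belongs to $K$ for all $a\in\mathcal A_n$, where $\bar u,\beta_i\in C^r(\Omega)$. If
$$
\min_{b\notin A_n}\mathcal S^\dagger(\bar u_b)(y)-\max_{a\in A_n}\mathcal S^\dagger(\bar u_a)(y)>2\epsilon
$$
at some point $y$, then $\operatorname{cmplx}(\mathcal S^\dagger;\epsilon)\ge2^{n/5}$.

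*Proof.* Let $W=\lceil2^{n/5}\rceil$. Consider $W$ ordered ReLU units, each receiving an affine function of $a\in\mathbb R^n$ and of all earlier units. The output is the sign of one further such affine function.

A class with $P$ real parameters, evaluated by $T$ arithmetic operations and comparisons, has VC dimension at most $4P(T+2)$; see [8] and [3, Thm. 8.4]. Here this is $O((W+n)^4)$, which is less than $|\mathcal A_n|$ for large $n$. So some subset $A_n$ is cut out by no choice of parameters.

Suppose that an approximation of complexity below $2^{n/5}$ existed. The map $a\mapsto\mathcal L\bar u_a$ is affine, and $\Phi_y$ has at most $W$ units that are not identically zero. Subtracting the midpoint of the gap from $\Phi_y(\mathcal L\bar u_a)$ would therefore cut out $A_n$, a contradiction. ∎

It remains to make a Hamilton–Jacobi equation decide membership in an arbitrary subset of $\mathcal A_n$.

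**Definition 4.2 (Selector Family).** Let $0<h<1/4$, $0<\alpha\le h^2$ and $\delta=\alpha/20$. A *selector family* with $n$ bits, width $h$ and amplitude $\alpha$ consists of:

- smooth functions $u_a=\sum_ia_i\beta_i$, $a\in\mathcal A_n$, with $\|u_a\|_{C^r}\le1/3$;
- for each $A\subset\mathcal A_n$, a Lipschitz function $G_A:\Omega\times\mathbb R^d\to[0,1]$ vanishing outside $B_3\times B_{3h}$.

They are required to satisfy two conditions.

**(S1)** For $b\notin A$ there is an $h$-Lipschitz function $V_b\le u_b$ with $V_b(0)\ge-\delta$, such that $G_A(q,p)=0$ whenever $p\in D^+V_b(q)$.

**(S2)** For $a\in A$, the solution $w_a$ of $\partial_tw+G_A(q,\nabla w)=0$ with datum $u_a$ satisfies $w_a(0,\alpha)\le-4\delta$.

By comparison, $w_a$ is nonincreasing in $t$, and $u_a-t\le w_a\le u_a$.

The next two propositions are proved in Appendices A and B. In both, $h$ is sufficiently small and $c_0,c_1>0$ depend only on $d$ and $r$.

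**Proposition 4.3 (Harmonic Selectors).** For $d\ge2$ there is a selector family with $\alpha=c_0h^r$ and $n\ge c_1h^{-d}$ in which every $G_A$ is smooth.

**Proposition 4.4 (Layered Selectors).** For $d\ge3$ and every even $n$ with $2\le n\le c_1h^{2-d}$, there is a selector family with $\alpha=c_0h^r$ in which $\alpha G_A$ is $C$-Lipschitz in $p$ and $C2^n$-Lipschitz in $q$. Here $C=C(d,r)$.

### 4.2. Stacking Selectors in Momentum Space

Let $h_k=2^{-k}$. For each $k\ge k_0$, take a selector family of width $h_k$, with parameters $\alpha_k$, $\delta_k$ and $n_k\to\infty$. Let $G_k$ be its member corresponding to the set $A_{n_k}$ of Lemma 4.1, and put
$$
\hat G_k(q,p)=G_k(q,p-10h_ke_1).
$$
This function vanishes unless $7h_k<p_1<13h_k$, and these intervals are pairwise disjoint.

Fix $Z\in C^\infty(\Omega)$ with $Z(q)=q_1$ on $B_3$, and set $Z_k=10h_kZ$. Take $k_0$ so large that $\|Z_k\|_{C^r}\le1/3$ and Lemma 4.1 applies. Then
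$$
\hat G_k(q,p+\nabla Z_k(q))=G_k(q,p)\qquad\text{for all }(q,p). \tag{4.1}
$$
For $V_b$ from the $k$-th family, (S1) and the disjointness of the intervals give
$$
\hat G_j(q,p)=0\qquad\text{for all }j\text{ and all }p\in D^+(V_b+Z_k)(q). \tag{4.2}
$$

*Proof of Theorems 3.2 and 3.3.*

**Step 1: (The Hamiltonian)** For Theorem 3.3 set $\eta=1$. Choose a smooth $H_0(p)\in[0,|p|^2/2]$ that vanishes for $|p|\le\eta/2$ and equals $|p|^2/2$ for $|p|\ge\eta$. Given positive numbers $\lambda_k\to0$, define
$$
H(q,p)=H_0(p)+\sum_{k\ge k_0}\lambda_k\hat G_k(q,p).
$$
Increase $k_0$ so that $\|\nabla Z_k\|_\infty+3h_k\le\eta/2$. Then $H$ is continuous, coercive and non-negative, and $H(\cdot,0)=0$.

**Step 2: (The gap)** Fix $k$ and put $\bar u_a=Z_k+u_a\in K$.

If $b\notin A_{n_k}$, then (4.2) shows that $V_b+Z_k$ is a stationary subsolution. It lies below $\bar u_b$, so $\mathcal S_t^\dagger(\bar u_b)(0)\ge-\delta_k$ for all $t$.

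If $a\in A_{n_k}$, then (4.1) shows that $\mathcal S^\dagger_{t/\lambda_k}(\bar u_a)-Z_k$ is a subsolution of the equation in (S2). It therefore lies below $w_a$, and $\mathcal S_t^\dagger(\bar u_a)(0)\le-4\delta_k$ for $t\ge\alpha_k/\lambda_k$.

Lemma 4.1 now yields
$$
\operatorname{cmplx}(\mathcal S_t^\dagger;\epsilon)\ge2^{n_k/5}\qquad\text{for }\epsilon\le\delta_k,\quad \alpha_k/\lambda_k\le t\le\infty. \tag{4.3}
$$
Given a small $\epsilon$, we use the index $k$ with $\delta_{k+1}<\epsilon\le\delta_k$, so that $h_k\asymp\epsilon^{1/r}$.

**Step 3: (Theorem 3.2)** Use harmonic selectors, for which $n_k\ge c\epsilon^{-d/r}$. For (a), take $\lambda_k=h_k$. Then $\alpha_k/\lambda_k\to0$, so (4.3) applies to any $t>0$ once $\epsilon$ is small.

For (b), take $\lambda_k\le h_k$ with $\lambda_k\|\hat G_k\|_{C^k}\le2^{-k}$. Then $H$ is smooth and $\nabla_qH$ has compact support, so (1.1) holds. Apply (4.3) with $t=\infty$. In both cases the upper bound is Proposition 2.2(1).

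**Step 4: (Theorem 3.3)** Put $R(\epsilon)=\epsilon/\omega^{-1}(\epsilon)$, which increases to infinity as $\epsilon\downarrow0$. Use layered selectors, with $\lambda_k=\alpha_k/T$ and with $n_k$ the largest even integer not exceeding
$$
\min\{\log_2R(\delta_{k+1}),\ c_1h_k^{2-d}\}.
$$
The lower bound follows from (4.3).

The functions $\lambda_k\hat G_k$ are non-negative, have disjoint supports and are uniformly Lipschitz in $p$. Their sum is thus Lipschitz in $p$. For fixed $p$, at most one index $k$ contributes, so
$$
|H(q,p)-H(q',p)|\le C\min\{\delta_{k+1},R(\delta_{k+1})|q-q'|\}\le C\omega(|q-q'|).
$$
The last inequality is the concavity of $\omega$. ∎

### 4.3. Activation by Gradient Blow-up

To obtain a smooth Hamiltonian at finite time, we let the $k$-th selector act only where one component of the gradient exceeds $k$. The next lemma, proved in Appendix C, produces such gradients from smooth data.

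**Lemma 4.5 (Cusp Formation).** There are $\mu>0$, a bounded, uniformly continuous $H_1\in C^\infty(\mathbb T\times\mathbb R)$, and a smooth $\zeta_0$ with $\|\zeta_0\|_{C^r}\le1/3$, such that the following hold.

1. The equation $\partial_t\zeta+H_1(z,\partial_z\zeta)=0$ has a stationary solution $\zeta_*\le\zeta_0$ with $\zeta_*(z)=\frac32\mu|z|^{2/3}$ for $|z|\le1$.
2. The solution with datum $\zeta_0$ satisfies $\zeta(z,t)=\zeta_*(z)$ whenever $|z|\ge(1-t)^3$.
3. $|H_1(z,\zeta_*'(z)+\xi)|\le C|\xi|$ for $0<z\le1$ and $|\xi|\le1$.

Fix a smooth $\vartheta:\mathbb R\to[0,1]$ with $\vartheta=0$ on $(-\infty,0]$, $\vartheta'>0$ on $(0,1)$ and $\vartheta=1$ on $[1,\infty)$.

*Proof of Theorem 3.1.*

**Step 1: (The Hamiltonian)** Write $q=(x,z)\in\mathbb T^{d-1}\times\mathbb T$. Apply the construction of Subsection 4.2 to harmonic selectors on $\mathbb T^{d-1}$, and set
$$
H(q,p)=H_1(z,p_z)+\sum_{k\ge k_0}h_k\,\vartheta(p_z-k)\,\hat G_k(x,p_x).
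$$
The sum is locally finite, so $H$ is smooth. It is also a uniformly convergent sum of bounded, uniformly continuous functions.

Fix $t\ge1$ and a large $k$. The test inputs are $\bar u_a=u_a(x)+Z_k(x)+\zeta_0(z)\in K$. Define $z_k>0$ by $\zeta_*'(2z_k)=k+2$, so that $z_k\asymp k^{-3}$. We evaluate at the point $(0,z_k)$.

**Step 2: (Words outside $A_{n_k}$)** For $b\notin A_{n_k}$, the function $V_b+Z_k+\zeta_*$ lies below $\bar u_b$. By (4.2) it is a stationary subsolution. Hence
$$
\mathcal S_t^\dagger(\bar u_b)(0,z_k)\ge\zeta_*(z_k)-\delta_k .
$$

**Step 3: (Words in $A_{n_k}$)** Let $a\in A_{n_k}$, and let $u$ be the solution with datum $\bar u_a$. Since $H\ge H_1$, comparison gives $u\le u_a+Z_k+\zeta$.

Put $I=(z_k/2,3z_k/2)$ and $t_0=t-\alpha_k/h_k\ge1-h_k$. For large $k$ we have $h_k^3\le z_k/2$, so $\zeta=\zeta_*$ on $\bar I\times[t_0,t]$. On $\mathbb T^{d-1}\times\bar I\times[t_0,t]$ consider
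$$
U(x,z,s)=w_a\big(x,h_k(s-t_0)\big)+Z_k(x)+\zeta_*(z)+4\alpha_k\Big(\frac z{z_k}-1\Big)^2+E_k(s-t_0),
$$
where $E_k=4C\alpha_k/z_k$ and $C$ is the constant in Lemma 4.5(3).

The quadratic term has slope at most $4\alpha_k/z_k\le1$. Therefore $\partial_zU\ge k+1$ and $|H_1(z,\partial_zU)|\le E_k$. Together with (4.1), this shows that $U$ is a supersolution.

At $s=t_0$ we have $U\ge u$. The same holds for $z\in\partial I$, because there the quadratic term equals $\alpha_k$ and $w_a\ge u_a-\alpha_k$. Comparison and (S2) give
$$
u(0,z_k,t)\le\zeta_*(z_k)-4\delta_k+E_kh_k<\zeta_*(z_k)-3\delta_k,
$$
since $E_kh_k=O(k^32^{-k}\delta_k)$.

**Step 4: (Conclusion)** The gap exceeds $2\delta_k$ for all large $k$, independently of $t$. Lemma 4.1, with $\delta_{k+1}<\epsilon\le\delta_k$ and $n_k\ge c_1h_k^{1-d}$, proves the theorem. ∎

## 5. Conclusions

Locality, monotonicity and nonexpansiveness do not protect a Hamilton–Jacobi equation from the curse of parametric complexity, even when its Hamiltonian and data are smooth. Convexity does. So does the combination of a gradient bound, Hölder continuity and a finite time horizon.

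Our Hamiltonians are designed for the purpose, and they are not explicit, because the sets $A_n$ come from counting. The exponent in Theorem 3.2 is optimal. We do not know whether $d-1$ in Theorem 3.1, or $d-2$ in Theorem 3.3, can be replaced by $d$. The constructions also leave open dimension one and Hamiltonians that do not depend on $q$.

## Appendix A. Harmonic Selectors

The bits are stored as bumps in the holes of a perforated ball. A very small harmonic correction couples the holes to one another, and the maximum principle turns this weak coupling into a drop of order $\alpha$.

### A.1. Construction

Choose an even number $n\ge c_1h^{-d}$ of open balls $O_i$ of radius $2h$, whose closures are disjoint and lie in $B_1\setminus\{0\}$. The domain $D=B_1\setminus\bigcup_i\bar O_i$ is connected because $d\ge2$. Put
$$
s(q)=\operatorname{dist}(q,D),\qquad \phi=\alpha\,\vartheta(s/h),\qquad u_a=\sum_ia_i\,\phi\,\mathbf 1_{O_i}.
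$$
The functions $\phi$ and $u_a$ are smooth and vanish on $\bar D$. For $\alpha=c_0h^r$ with $c_0$ small, we have $\|u_a\|_{C^r}\le1/3$ and $|\nabla\phi|\le h/2$.

Let $\nu$ be the outward normal of $D$. For $a\in\mathcal A_n$, let $g_a\in C^\infty(\bar D)$ solve
$$
\Delta g_a=0\ \text{ in }D,\qquad \partial_\nu g_a=a_i-\tfrac12\ \text{ on }\partial O_i,\qquad \partial_\nu g_a=0\ \text{ on }\partial B_1 .
$$
This Neumann problem is solvable because $\sum_i(a_i-\frac12)=0$. Extend $g_a$ to a $C^1$ function on $\Omega$ that is affine along each normal segment of the collar $\{0<s\le h\}$.

Set $v_a=u_a+\tau g_a$, with $\tau>0$ so small that $|\tau g_a|\le\delta/2$ and $|\tau\nabla g_a|\le h/8$ for all $a$. Then
$$
|\nabla v_a|\le h,\qquad|\nabla(v_b-v_a)|\le\tfrac34h. \tag{A.1}
$$

### A.2. Two Rigidity Lemmas

The first lemma uses a contact-set argument of Alexandrov–Bakelman–Pucci type.

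**Lemma A.1.** Let $f_1,\dots,f_m$ be harmonic on an open set $O\subset\mathbb R^d$. If $\psi\in C(O)$ satisfies $D^+\psi(q)\subset\{\nabla f_1(q),\dots,\nabla f_m(q)\}$ for all $q$, then $\psi$ is subharmonic.

*Proof.* Otherwise there are a ball $B\Subset O$ and $f_0\in C(\bar B)$, harmonic in $B$, with $f_0=\psi$ on $\partial B$ and $\max(\psi-f_0)>0$. Put $\varphi=f_0-\sigma|q|^2$ with $\sigma>0$ small. For every $\xi$ in a small ball, $\psi-\varphi-\xi\cdot q$ attains its maximum over $\bar B$ at an interior point $q$. At that point, $\xi=\xi_j(q):=\nabla(f_j-\varphi)(q)$ for some $j$.

Let $E_j$ be the relatively closed set of those $q\in B$ that are maximizers for $\xi=\xi_j(q)$. The images $\xi_j(E_j)$ cover a ball. Smooth maps preserve null sets, so some $E_j$ has positive measure.

Adding the two maximality inequalities for $q,q'\in E_j$ gives
$$
(\xi_j(q)-\xi_j(q'))\cdot(q-q')\le0.
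$$
Hence $D^2(f_j-\varphi)\le0$ at any density point of $E_j$. This contradicts $\Delta(f_j-\varphi)=2d\sigma>0$. ∎

**Lemma A.2.** Let $a\in\mathcal A_n$, and let $\psi:\bar B_{3/2}\to[0,\alpha/2]$ be continuous. Suppose that
$$
D^+\psi(q)\subset\{\nabla(v_b-v_a)(q):b\in\mathcal A_n,\ b\ne a\} \tag{A.2}
$$
at every $q\in B_{3/2}$ with $\psi(q)>0$. Then $\psi(0)=0$.

*Proof.* Suppose that $\psi(0)>0$. Then $m=\max(\psi-\phi/2)$ is positive. At a maximizer $q_*$ we have $\psi(q_*)>0$ and $\phi(q_*)<\alpha$, so $s(q_*)<h$. We exclude each possible location of $q_*$.

**Step 1: (The collars)** Suppose that $0<s(q_*)<h$. By (A.2), $\nabla\phi/2=\nabla(v_b-v_a)$ at $q_*$ for some $b$. Put $c=b_i-a_i$ if $q_*\in O_i$, and $c=0$ if $q_*\notin B_1$. Taking the component along $\nabla s$ gives
$$
\big(c-\tfrac12\big)\frac\alpha h\,\vartheta'(s/h)+\tau c=0 .
$$
The left side is positive for $c=1$ and negative for $c\in\{0,-1\}$, which is a contradiction. Thus $q_*\in\bar D$ and $\psi(q_*)=m=\max_{\bar D}\psi$.

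**Step 2: (The interior)** On $D$, the function $v_b-v_a=\tau(g_b-g_a)$ is harmonic. By Lemma A.1, $\psi$ is subharmonic on $D\cap\{\psi>0\}$. Being non-negative, it is subharmonic on all of $D$.

If $\psi=m$ somewhere in $D$, then $\psi\equiv m$ in $D$. By (A.2), $D$ is then covered by the critical sets of the functions $g_b-g_a$ with $b\ne a$. These harmonic functions have non-zero Neumann data, so their critical sets are null, a contradiction. Hence $\psi<m$ in $D$, and $q_*\in\partial D$.

**Step 3: (The boundary)** Take a ball in $D$, with centre $q_0$ and radius $R$, whose boundary contains $q_*$. Put $\varrho(q)=|q-q_0|-R$. Comparison with a radial harmonic function on the annulus $\{-R/2\le\varrho\le0\}$ gives Hopf's estimate there: $\psi\le m+\sigma\varrho$ for some $\sigma>0$. Outside the ball,
$$
\psi\le m+\phi/2=m+o(|q-q_*|).
$$
It follows that $\theta\nabla\varrho(q_*)\in D^+\psi(q_*)$ for every $\theta\in[0,\sigma]$. But (A.2) says that $D^+\psi(q_*)$ is finite. ∎

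### A.3. Proof of Proposition 4.3

Given $A\subset\mathcal A_n$, define the closed set
$$
\Gamma=\{(q,\nabla v_b(q)):q\in\Omega,\ b\notin A\}.
$$
Choose a smooth $F\ge0$ that is positive exactly on the open set $(B_3\times B_{3h})\setminus\Gamma$. We show that $G_A=1-e^{-jF}$ works for large $j$. Property (S1) holds for every $j$, with $V_b=v_b-\delta/2$.

For (S2), fix $a\in A$. Let $w^j$ be the solution with datum $u_a$ and Hamiltonian $1-e^{-jF}$, and put
$$
\psi_j(q)=\max_{0\le t\le\alpha}\big(w^j(q,t)+t/2\big)-v_a(q)-\delta/2 .
$$
Since $w^j\le u_a\le v_a+\delta/2$, we have $\psi_j\le\alpha/2$. Moreover, wherever $\psi_j>0$ the maximum is attained at a positive time. The subsolution inequality there reads $-\frac12+1-e^{-jF}\le0$. That is,
$$
\psi_j(q)>0,\quad p\in D^+\psi_j(q)\quad\Longrightarrow\quad F(q,p+\nabla v_a(q))\le\frac{\log2}{j}. \tag{A.3}
$$

By (A.1), $F$ is positive on the compact set $\{(q,p+\nabla v_a(q)):|q|\le2,\ |p|=h\}$. So for large $j$, $\psi_j$ has no supergradient of length $h$ in $B_2\cap\{\psi_j>0\}$.

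This makes $\psi_j^+=\max(\psi_j,0)$ $h$-Lipschitz on $\bar B_{3/2}$. Indeed, let $q'\in\bar B_{3/2}$, and suppose that the maximum of $\psi_j-h|\cdot-q'|$ over $\bar B_2$ exceeds $\psi_j^+(q')$. A maximizer $q$ then satisfies $\psi_j(q)>0$ and $0<|q-q'|<\alpha/(2h)\le1/2$. This produces a supergradient of length $h$ in $B_2\cap\{\psi_j>0\}$, which is impossible.

By the Arzelà–Ascoli theorem, $(\psi_j^+)$ is precompact in $C(\bar B_{3/2})$. Any limit point $\psi$ is $h$-Lipschitz, so its supergradients satisfy $|p+\nabla v_a|\le2h$. Where $\psi>0$, stability and (A.3) give $F(q,p+\nabla v_a(q))=0$, and hence $(q,p+\nabla v_a(q))\in\Gamma$. Since $a\in A$, this implies (A.2).

Lemma A.2 now gives $\psi_j^+(0)\to0$. Consequently, for large $j$,
$$
w^j(0,\alpha)\le\psi_j^+(0)+\delta-\alpha/2\le-4\delta .
$$
As $A$ is finite, a single $j$ serves for all $a\in A$. ∎

## Appendix B. Layered Selectors

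We prove Proposition 4.4. Each word of $A$ is tested in its own thin layer. Write $q=(x,z)$ with $x\in\mathbb R^{d-1}$.

**Step 1: (Cones)** Choose unit vectors $\nu_1,\dots,\nu_n\in\mathbb R^{d-1}$ at mutual angles of at least $2h$. Define
$$
\gamma_a(x)=|x|\sum_ia_i\Big(1-\frac{\angle(x,\nu_i)}h\Big)_+,\qquad \Lambda_a(x)=\alpha\Big(\gamma_a(x)+\frac{|x|}2\Big).
$$
Their Lipschitz constants are at most $2/h$ and $3\alpha/h$, respectively. We claim that
$$
b\ne a,\quad \xi\in D^+(\alpha\gamma_b-\Lambda_a)(x)\quad\Longrightarrow\quad|\xi|\ge\alpha/4. \tag{B.1}
$$
Write $\alpha\gamma_b-\Lambda_a=\alpha|x|f(x/|x|)$. It suffices to find, at each $x$, a direction of ascent with slope at least $\alpha/4$.

- At $x=0$, use a direction $\nu_i$ with $b_i=1$ and $a_i=0$. One exists because $a$ and $b$ have equally many ones.
- Where $|f|\ge1/4$, move radially, inwards or outwards.
- Where $|f|<1/4$, we have $0<\angle(x,\nu_i)<h$ for some $i$ with $b_i-a_i=1$. Rotating towards $\nu_i$ gives slope $\alpha/h$.

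Fix $\chi\in C_c^\infty(B_\pi;[0,1])$ with $\chi=1$ on $B_3$. Let $u_a$ be the mollification of $v_a=\alpha\chi\gamma_a$ at scale $c_2h$. For $c_2=c_2(d)$ small, $\|u_a-v_a\|_\infty\le\delta/4$. For $c_0$ small, $\|u_a\|_{C^r}\le C\alpha h^{-r}\le1/3$.

**Step 2: (Layers)** Let $\ell=2^{-n}/120$. Choose points $z_a\in[0,1/20]$, $a\in A$, at mutual distances of at least $6\ell$. Let $\tilde\Lambda_a$ be the mollification of $\Lambda_a$ at scale $h\ell/12$. Then
$$
|\tilde\Lambda_a-\Lambda_a|\le\frac{\alpha\ell}4\le\frac\delta4,\qquad|\nabla\tilde\Lambda_a|\le\frac{3\alpha}h,\qquad|D^2\tilde\Lambda_a|\le\frac{C\alpha}{h^2\ell}.
$$
Let $\kappa(s)=\min\{1,(2-2s)_+\}$, which equals $1$ for $s\le1/2$ and $0$ for $s\ge1$. Define
$$
G_A=\kappa\Big(\frac{|q|}3\Big)\kappa\Big(\frac{|p|}{2h}\Big)
\max\Big\{1-\kappa\Big(\frac{2|p_z|}\alpha\Big),\
\max_{a\in A}\kappa\Big(\frac{|z-z_a|}\ell\Big)\kappa\Big(\frac{4|p_x-\nabla\tilde\Lambda_a(x)|}\alpha\Big)\Big\}.
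$$
Its Lipschitz constants are at most $C/\alpha$ in $p$ and $C/(h^2\ell)$ in $q$. Since $\alpha\le h^2$, these give the asserted bounds.

**Step 3: (Property (S1))** For $b\notin A$, put
$$
V_b=v_b+\chi\sum_{a\in A}\kappa\Big(\frac{|z-z_a|}{3\ell}\Big)(\tilde\Lambda_a-\Lambda_a)(x)-\frac\delta2 .
$$
At each point at most one summand is non-zero. Hence $V_b\le u_b$ and $V_b(0)\ge-\delta$. Its Lipschitz constant is at most $C\alpha/h$, which is at most $h$ for $c_0$ small.

Let $q\in B_3$ and $p\in D^+V_b(q)$. Then $|p_z|\le\frac2{3\ell}\cdot\frac{\alpha\ell}4<\alpha/4$, so the first entry of the maximum vanishes. If $|z-z_a|<\ell$, then near $q$
$$
V_b=\tilde\Lambda_a+(\alpha\gamma_b-\Lambda_a)-\delta/2 .
$$
By (B.1), $|p_x-\nabla\tilde\Lambda_a(x)|\ge\alpha/4$. So the second entry vanishes as well.

**Step 4: (Property (S2))** For $a\in A$, let $W=\tilde\Lambda_a(x)+\frac\alpha2|z-z_a|$. Every $p\in D^-W(q)$ has $p_x=\nabla\tilde\Lambda_a(x)$ and $|p|\le h$. In addition, either $z=z_a$ or $|p_z|=\alpha/2$. Hence $G_A(q,p)=1$ for $q\in B_1$, and $W+\delta-t$ is a supersolution there.

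On $\bar B_1$ we have $W+\delta\ge u_a+\frac\alpha2|q|$. This supersolution therefore dominates $w_a$ on the parabolic boundary of $B_1\times(0,\alpha/2]$. By comparison,
$$
w_a(0,\alpha)\le w_a(0,\alpha/2)\le W(0)+\delta-\alpha/2\le-4\delta,
$$
because $W(0)\le\delta$ and $\alpha/2=10\delta$. ∎

## Appendix C. Cusp Formation

We prove Lemma 4.5. Let $\chi\in C_c^\infty((-2,2))$ equal $1$ on $[-1,1]$, and set
$$
H_1(z,p)=\frac{3\chi(z)\tanh(1-zp^3)}{\sqrt{1+p^2}} .
$$
This function is smooth and tends to zero as $|p|\to\infty$, so it is bounded and uniformly continuous.

Let $\zeta_*$ equal $\frac32|z|^{2/3}$ for $|z|\le2$ and be smooth on $\mathbb T\setminus\{0\}$. Away from $0$ it is a classical stationary solution, because $z(\zeta_*')^3=1$ on the support of $\chi$. At $0$ it has no supergradient, and $H_1(0,\cdot)>0$. Thus $\zeta_*$ is a stationary viscosity solution.

For $0\le t<1$, put $P=1/(1-t)$ and
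$$
\bar\zeta(z,t)=\begin{cases}P|z|+\frac12P^{-2},&|z|\le P^{-3},\\ \zeta_*(z),&\text{otherwise.}\end{cases}
$$
This function is $C^1$ for $z\neq0$. If $0<|z|\le P^{-3}$, set $\sigma=1-|z|P^3\in[0,1]$. Using $\tanh\sigma\ge\sigma/2$, we obtain
$$
\partial_t\bar\zeta+H_1(z,\partial_z\bar\zeta)=-\frac\sigma P+\frac{3\tanh\sigma}{\sqrt{1+P^2}}\ge0 .
$$
At $z=0$, every subgradient has time component $-1/P$ and spatial component $|p|\le P$. For such $p$ we have $H_1(0,p)\ge1/P$. So $\bar\zeta$ is a supersolution.

We have $\zeta_*\le\bar\zeta(\cdot,0)$, with strict inequality at $0$. Modifying $\zeta_*$ near $0$ therefore gives a smooth $\zeta_0$ with $\zeta_*\le\zeta_0\le\bar\zeta(\cdot,0)$. Comparison yields $\zeta_*\le\zeta\le\bar\zeta$, which proves assertion 2 for $t<1$. By continuity $\zeta(\cdot,1)=\zeta_*$, and by comparison $\zeta$ is stationary from then on.

Finally, replace $\zeta_0$, $\zeta_*$ and $H_1(z,p)$ by $\mu\zeta_0$, $\mu\zeta_*$ and $\mu H_1(z,p/\mu)$, with $\mu$ so small that $\|\mu\zeta_0\|_{C^r}\le1/3$. Assertion 3 holds because $zp^2$, and hence $\partial_pH_1$, is bounded on $\{0<z\le1,\ |p-\zeta_*'(z)|\le1\}$. ∎

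## Appendix D. Upper Bounds

We prove Proposition 2.2. It suffices in each case to achieve error $C\epsilon$. The minimum or maximum of $J$ numbers is computed by a ReLU network of size $O(J)$, and the elements of $K$ are $\sqrt d$-Lipschitz. Let $\{q_i\}$ be an $\epsilon$-net of $\Omega$ with $O(\epsilon^{-d})$ points.

### D.1. The General Bound

By [9], $K$ has an $\epsilon$-net $\{v_j\}$ in the uniform norm with at most $\exp(C\epsilon^{-d/r})$ elements. By (2.1),
$$
\min_j\Big\{\mathcal S_t^\dagger(v_j)(y)+\max_i|u(q_i)-v_j(q_i)|\Big\}
$$
differs from $\mathcal S_t^\dagger(u)(y)$ by at most $C\epsilon$. This proves part 1.

### D.2. Convex Hamiltonians

This is the max-plus argument; compare [1]. A finite minimum of Lipschitz solutions is a supersolution and solves the equation almost everywhere. For convex $H$, the second property makes it a subsolution too. Thus $\mathcal S_t^\dagger$ commutes with finite minima, as well as with the addition of constants.

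Put $d_i=\sqrt d\operatorname{dist}(\cdot,q_i)$. Each $u\in K$ is within $C\epsilon$ of $\min_i\{u(q_i)+d_i\}$. Hence $\mathcal S_t^\dagger(u)(y)$ is within $C\epsilon$ of $\min_i\{u(q_i)+\mathcal S_t^\dagger(d_i)(y)\}$, a network of size $O(\epsilon^{-d})$. This proves part 2.

### D.3. Hamiltonians with a Given Modulus

**Step 1: (Lipschitz bound)** We first show that the solutions with data in $K$ have a common Lipschitz constant $L$ on $\Omega\times[0,t]$. For coercive $H$ this was recalled in Subsection 2.1.

Otherwise $H$ is bounded and $C^1$. Choose an increasing $C^1$ function $M$ on $[0,t]$ with
$$
M(0)=\sqrt d,\qquad MM'>\sup_{q,\ |p|=M}(-p\cdot\nabla_qH).
$$
This is possible for small $t$, and for all $t$ under (1.1). Suppose that $u(q,s)-u(q',s)-M(s)|q-q'|$ has a positive maximum. Then $s>0$ and $q\neq q'$ at the maximizer. Doubling of variables gives, with $p=M(q-q')/|q-q'|$,
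$$
M'|q-q'|\le H(q',p)-H(q,p)<M'|q-q'|,
$$
a contradiction. The time derivative is bounded by $\sup|H|$.

**Step 2: (The scheme)** Put $\sigma=\omega^{-1}(\epsilon)$ and $R=\epsilon/\sigma$. Concavity gives $R\ge c$ and $\omega(s)\le\epsilon+Rs$ for all $s$. Let $\{(q^j,p^j)\}$ be a $\sigma$-net of $\Omega\times\bar B_L$ with $O(\sigma^{-2d})$ points. For a suitable constant $C_1$,
$$
\tilde H(q,p)=\min_j\big\{H(q^j,p^j)+C_1R\,(|q-q^j|+|p-p^j|_1)\big\}
$$
is within $C\epsilon$ of $H$ on $\Omega\times\bar B_L$.

Let $\nabla_\Delta$ be the centred difference gradient, and consider the Lax–Friedrichs step
$$
\mathcal Tv(q)=\frac1{2d}\sum_{i,\pm}v(q\pm\Delta e_i)-\tau\tilde H(q,\nabla_\Delta v(q)).
$$
Choose $\Delta\asymp\sigma^2$ and $\tau\asymp\Delta/R$ so that $2\pi/\Delta$ and $t/\tau$ are integers and $\tau\le\Delta/(dC_1R)$. Then $\mathcal T$ is monotone and commutes with the addition of constants.

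**Step 3: (The error)** We adapt the estimate of [7], keeping track of $R$. For $X=(q,s)$, let
$$
\bar u(X)=\max_{X'\in\mathbb R^d\times[0,t]}\Big\{u(X')-\frac{|X-X'|^2}{2\sigma}\Big\}.
$$
Then $|\bar u-u|\le C\sigma$, and a maximizer $X'=(q',s')$ satisfies $|X-X'|\le2L\sigma$. If $s>2L\sigma$, the vector $(p,e)=(X'-X)/\sigma$ satisfies $|p|\le L$ and $e+H(q',p)\le0$. Hence $e+\tilde H(q,p)\le C\epsilon$. Also,
$$
\bar u(X+Y)\ge\bar u(X)+(p,e)\cdot Y-\frac{|Y|^2}{2\sigma}.
$$
By monotonicity of $\mathcal T$,
$$
\mathcal T[\bar u(\cdot,s-\tau)](q)\ge\bar u(q,s)-C\tau\epsilon-\frac{\Delta^2+\tau^2}{2\sigma}\ge\bar u(q,s)-C'\tau\epsilon .
$$
Iterate from the first multiple of $\tau$ exceeding $2L\sigma$, at which $\bar u$ is within $C\sigma\le C'\epsilon$ of $u_0$. After $m\le t/\tau=O(\sigma^{-3})$ steps we obtain $\mathcal T^mu_0\ge u(\cdot,t)-C\epsilon$. The inf-convolution gives the corresponding upper bound.

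**Step 4: (The size)** For fixed $q$, $\tilde H(q,\cdot)$ is a ReLU network of size $O(\sigma^{-2d})$. There are $O(\sigma^{-2d})$ grid points and $O(\sigma^{-3})$ steps. Evaluating $\mathcal T^mu_0$ at the grid point nearest to $y$ therefore gives a network of size $O(\sigma^{-(4d+3)})$ in the grid values of $u_0$. This proves part 3. ∎
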